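# From Mistake Bounds to Optimal Agnostic Regret with Polynomially Many ERM Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic online classification against an unrestricted adversary, where the hypothesis class is accessible only through an empirical risk minimization (ERM) oracle. For general classes of Littlestone dimension $d$, known learners with $\tilde O(\sqrt T)$ regret make a number of oracle calls whose exponent in the horizon $T$ grows with the dimension of the class. We remove this dependence. We convert any deterministic learner that makes at most $M$ mistakes on realizable sequences into an agnostic learner with regret $O(\sqrt{MT}+M\log^2T)$ that makes $T(\log T)^{O(M^3)}$ calls per round in expectation. It follows that every Littlestone class can be learned with regret $2^{O(d)}\sqrt T$ from $T^{2+o(1)}$ ERM calls in total. This regret is optimal for oracle-based learners up to the constant multiplying $d$. We also prove that optimization is essential: with only a consistency oracle, the same regret requires $\Omega_d(T^{d/2})$ calls. Our main tool is a nested exponential-weights distribution that can be sampled exactly without computing its weights.

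## 1 Introduction

In statistical binary classification, one call to an ERM oracle suffices to learn any learnable class. Online classification has no comparable algorithmic principle. Learnability is characterized by the Littlestone dimension $d$ (Littlestone, 1988), and the optimal agnostic regret is $\Theta(\sqrt{dT})$ (Ben-David et al., 2009; Alon et al., 2021). However, the classical learner has two expensive components. Its realizable subroutine computes Littlestone dimensions of subclasses, and its agnostic-to-realizable reduction runs roughly $T^d$ copies of that subroutine.

Assos et al. (2023) replaced the first component by a learner that uses only an ERM oracle and makes $2^{O(d)}$ mistakes. An exponential dependence on $d$ is unavoidable in this model (Kozachinskiy & Steifer, 2024; Attias et al., 2025). The second component has remained expensive. Applied to an oracle-based subroutine, the classical reduction makes $T^{2^{O(d)}}$ calls. Attias et al. (2026) reduced this to order $T^{d_{\rm VC}+1}$, where $d_{\rm VC}$ is the VC dimension, by keeping only the copies whose labels are realizable.

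Their learner still tracks every labeling of the observed points that the class can produce. Thus, it uses as many calls as it would take to list the class, which is the task that an optimization oracle is meant to avoid. This leaves the following question open: *can every Littlestone class be learned with $\sqrt T$ regret from $T^{c}$ ERM calls, where the exponent $c$ does not depend on the class?*

### 1.1 Our contribution

We answer this question affirmatively, with any $c>2$. Our main result (Theorem 4.5) is a reduction from agnostic to realizable online learning. Given a learner with mistake bound $M$, it attains regret $O(\sqrt{MT}+M\log^2 T)$, whose leading term is optimal. It needs only the *value* of the ERM problem, and only on points already revealed. The table compares its consequence for Littlestone classes with earlier results.

| Source | Oracle | Regret | Total calls |
|---|---|---|---|
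| Ben-David et al. (2009) with Assos et al. (2023) | ERM | $2^{O(d)}\sqrt{T\log T}$ | $T^{2^{O(d)}}$ |
| Attias et al. (2026) | consistency | $2^{O(d)}\tilde O(\sqrt T)$ | $O_d(T^{d_{\rm VC}+1})$ |
| Theorem 5.2 | ERM value | $2^{O(d)}\sqrt T$ | $T^2(\log T)^{2^{O(d)}}$ |
| Theorem 6.1 (lower bound) | consistency | any $O_d(\sqrt T)$ | $\Omega_d(T^{d/2})$ |

Since $(\log T)^a\le(a/\gamma)^aT^\gamma$, our call count is $O_{d,\gamma}(T^{2+\gamma})$ for every $\gamma>0$. The last row shows that no such bound is possible with a consistency oracle.

The proof has two ideas. First, we arrange the copies of the realizable learner in a tree, so that one ERM call gives the best loss in any subtree. We run exponential weights at each node, with learning rates that decrease toward the root by a factor of about $\log T$ per level. The best loss in a subtree then determines the weight of that subtree up to a constant factor. A recursive rejection sampler corrects the remaining factor exactly (Section 3).

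Decreasing the rates in this way would inflate the regret by $(\log T)^{O(M)}$. The second idea moves this factor from the regret to the call count. Above the tree, we place a few levels of random coarse predictors, which can be sampled without enumeration. The tree then has to correct a coarse predictor on only a small fraction of the rounds, and this cancels the inflation (Section 4).

### 1.2 Related work

**Oracle-efficient online learning.** Hazan and Koren (2016) showed that an optimization oracle does not in general make learning with $n$ experts possible in time polylogarithmic in $n$. Positive results typically assume additional structure, such as linear losses (Kalai & Vempala, 2005), small separators or instances known in advance (Syrgkanis et al., 2016), or implementable perturbations (Dudík et al., 2020). Another line assumes stochastic or smoothed instances (Block et al., 2022; Haghtalab et al., 2022; Buzaglo & Hazan, 2026; Voitovych et al., 2026). We assume only a finite Littlestone dimension, which is necessary for learnability. Oracles that return less than a hypothesis were studied by Daskalakis and Golowich (2024) and Attias et al. (2025, 2026).

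**Techniques.** Our experts are variants of those of Ben-David et al. (2009), and the restriction to realizable label sequences appears in Attias et al. (2026). Lemma 4.2 is a version of the fractional covers of Alon et al. (2021). Exponential weights on a tree with level-dependent rates have been used for algorithmic chaining (Cesa-Bianchi et al., 2017) and for nested bandits (Martin et al., 2022). Our second-order correction follows Cesa-Bianchi et al. (2007). The sampler uses the Bernoulli factory for fractional powers of Mendo (2019), and Dughmi et al. (2017) used Bernoulli factories to sample exponential weights in mechanism design. What is new here is the use of separated rates to make ERM values sufficient for exact sampling, and the combination of this sampler with chaining.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. In round $t\in[T]$, the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in\{0,1\}$, and then sees $y_t$. The adversary may choose $(x_t,y_t)$ based on all earlier rounds. The regret is

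$$
\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\mathbf 1\{\hat y_t\ne y_t\}-\mathrm{OPT}_T\Big],
\qquad
\mathrm{OPT}_T=\min_{h\in\mathcal H}\sum_{t=1}^T\mathbf 1\{h(x_t)\ne y_t\}.
$$

A labeled sequence is *realizable* if some $h\in\mathcal H$ agrees with all its labels. The Littlestone dimension of $\mathcal H$ is the smallest worst-case number of mistakes of a deterministic learner on realizable sequences. It is at most $\log_2|\mathcal H|$ (Littlestone, 1988).

**Definition 2.1 (ERM value oracle).** Given a finite list of labeled examples, possibly with repetitions, the oracle returns the minimum number of errors that a hypothesis in $\mathcal H$ makes on the list.

One call tests realizability. Repeating examples allows weighted queries, and all our queries can be written as lists of length $O(T^{5/2})$.

**Assumption 2.2 (Realizable base learner).** We are given an integer $M\ge1$ and a deterministic learner $\mathcal A$ that makes at most $M$ mistakes on every realizable sequence. We write $\mathcal A(S,x)$ for its prediction on $x$ after history $S$, with the convention $\mathcal A(S,x)=0$ if $S$ is not realizable.

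In Section 4, a *call* means either an oracle call or a prediction of $\mathcal A$. We assume that the learner knows $T$ and can flip a coin with any probability that it has computed.

## 3 Nested exponential weights with exact sampling

Consider a finite rooted tree whose leaves all have depth $D$. Each leaf $w$ has a loss $L(w)$, and each internal node $v$ has a prior distribution $\pi_v$ on its children. Fix rates $0<\eta_1\le\dots\le\eta_D$. We define the *potential* $\Phi$ by $\Phi(w)=L(w)$ at the leaves and, for a node $v$ of depth $j-1$, by

$$
\Phi(v)=-\frac1{\eta_j}\log\sum_c\pi_v(c)e^{-\eta_j\Phi(c)}.
\qquad\text{Set}\qquad
p(c\mid v)=\pi_v(c)\,e^{-\eta_j(\Phi(c)-\Phi(v))}.
\tag{1}
$$

Following $p(\cdot\mid v)$ down from the root defines a distribution $p$ on the leaves. Computing $\Phi$ directly requires visiting all leaves. We instead sample from $p$ using the following approximation.

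**Definition 3.1 (Guide).** A function $V$ on the nodes is a *guide with gaps $B_0,\dots,B_D$* if:

1. $V=L$ on the leaves;
2. $V(v)\le V(c)$ whenever $c$ is a child of $v$;
3. $\Phi(v)\le V(v)+B_j$ whenever $v$ has depth $j$.

The first two conditions imply $V\le\Phi$ by induction from the leaves.

Fix $J\in\{0,\dots,D\}$. In the first $J$ levels, we propose children from the prior. In the other levels, we enumerate the children and use the guide. Specifically, for a node $v$ of depth $j-1$ and its child $c$, let $r(c)=V(v)$ if $j\le J$, and let $r(c)=V(c)$ otherwise. Define

$$
U(v)=-\frac1{\eta_j}\log\sum_c\pi_v(c)e^{-\eta_jr(c)},
\qquad
q(c\mid v)=\pi_v(c)\,e^{-\eta_j(r(c)-U(v))}.
$$

Since $V(v)\le r(c)\le\Phi(c)$, we have $V(v)\le U(v)\le\Phi(v)$. To *open* $v$ means to compute $V(v)$ and, if $v$ has depth at least $J$, to compute $V$ on all its children. After opening an internal node $v$, we know $U(v)$ and can sample from $q(\cdot\mid v)$.

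**Algorithm 1: Exact sampling from nested exponential weights.** In both procedures, $j-1$ denotes the depth of the current node $v$.

$\mathrm{Coin}(v,\beta,r)$:

1. Open $v$. If $v$ is a leaf, return $1$ with probability $e^{-\beta(L(v)-r)}$ and $0$ otherwise.
2. With probability $1-e^{-\beta(U(v)-r)}$, return $0$.
3. For $i=1,2,\dots$, do the following. Draw $c\sim q(\cdot\mid v)$. If $\mathrm{Coin}(c,\eta_j,r(c))=1$, return $1$. Otherwise, with probability $\beta/(i\eta_j)$, return $0$.

$\mathrm{Sample}$:

1. Let $v$ be the root.
2. While $v$ is not a leaf, open $v$, draw $c\sim q(\cdot\mid v)$ repeatedly until $\mathrm{Coin}(c,\eta_j,r(c))=1$, and set $v\leftarrow c$.
3. Return $v$.

**Proposition 3.2 (Exact sampling).** *The output of $\mathrm{Sample}$ has distribution $p$. The expected number of openings is at most $D(D+1)\Gamma$, where*

$$
\log\Gamma=\sum_{j=1}^J\eta_jB_{j-1}+\sum_{j=J+1}^D\eta_jB_j.
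\tag{2}
$$

*Proof.* We claim that $\mathrm{Coin}(v,\beta,r)$ returns $1$ with probability $e^{-\beta(\Phi(v)-r)}$, provided that $r\le V(v)$, $\beta>0$, and, if $v$ is internal of depth $j-1$, $\beta\le\eta_j$. Every invocation in the algorithm meets these conditions because $r(c)\le V(c)$ and the rates are non-decreasing.

The claim holds at the leaves. Let $v$ be internal, and suppose that the claim holds at its children. A *trial* draws $c\sim q(\cdot\mid v)$ and succeeds if $\mathrm{Coin}(c,\eta_j,r(c))=1$. It draws $c$ and succeeds with probability

$$
q(c\mid v)\,e^{-\eta_j(\Phi(c)-r(c))}=a\cdot p(c\mid v),
\qquad\text{where } a=e^{-\eta_j(\Phi(v)-U(v))}.
$$

Thus, a trial succeeds with probability $a$, and a successful trial has $c\sim p(\cdot\mid v)$. Put $\theta=\beta/\eta_j\in(0,1]$. By the binomial series, Step 3 returns $0$ with probability

$$
\sum_{i\ge1}(1-a)^i\,\frac\theta i\prod_{l=1}^{i-1}\Big(1-\frac\theta l\Big)=1-a^\theta.
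$$

Step 3 terminates almost surely since $a>0$. Hence, $\mathrm{Coin}$ returns $1$ with probability $e^{-\beta(U(v)-r)}a^\theta=e^{-\beta(\Phi(v)-r)}$. This proves the claim and the correctness of $\mathrm{Sample}$.

We next count the openings. If $j\le J$, then $U(v)=V(v)$, so $a\ge a_j:=e^{-\eta_jB_{j-1}}$. If $j>J$, then $\Phi(c)-r(c)\le B_j$ for every child, so $a\ge a_j:=e^{-\eta_jB_j}$. Both procedures stop their trials at $v$ no later than the first success, so they make at most $1/a_j$ trials in expectation. Moreover, whether a trial is made is independent of the randomness used within it.

Define $n_D=1$ and $n_{j-1}=1+n_j/a_j$. By induction, $n_{j-1}$ bounds the expected number of openings in an invocation of $\mathrm{Coin}$ at depth $j-1$, and also in one iteration of $\mathrm{Sample}$ at that depth. Since $n_j\le(D+1)\prod_i a_i^{-1}=(D+1)\Gamma$, summing over the $D$ iterations proves the bound. ∎

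**Effect of separating the rates.** Suppose that $J=0$, that each internal node has $N\ge8$ children with a uniform prior, and that $V(v)$ is the minimum loss below $v$. We can then take $B_j=\sum_{i>j}(\log N)/\eta_i$. If $\eta_{j+1}\ge\eta_j\log N$, each term in (2) is at most $2$. The sampler then opens $2^{O(D)}$ nodes in expectation, although the tree has $N^D$ leaves.

## 4 Optimal regret via coarse and fine experts

We assume $T\ge\max\{M,8\}$, since otherwise our regret bound is trivial. Put $N=T+1$.

### 4.1 Two families of experts

The experts below see the points $x_t$ but never the labels $y_t$.

**Fine experts.** For $s\in[N]^M$, the expert $e_s$ produces labels $z_1,z_2,\dots$ and keeps its own history $S=((x_1,z_1),\dots,(x_{t-1},z_{t-1}))$ realizable. Round $t$ is *free* for this expert if both labels of $x_t$ keep the history realizable.

- In a round that is not free, it outputs the only realizable label.
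- In its free rounds numbered $s_1,\ s_1+s_2,\ \dots,\ s_1+\dots+s_M$, it outputs $1-\mathcal A(S,x_t)$. We call these rounds *flips*.
- In its other free rounds, it outputs $\mathcal A(S,x_t)$.

Every flip is a mistake of $\mathcal A$ on a realizable sequence. This yields an exact correspondence between groups of experts and version spaces; see Appendix A for the proof.

**Lemma 4.1 (Subtrees are version spaces).** *Fix $x_1,\dots,x_t$ with $t\le T$, and fix $(s_1,\dots,s_i)\in[N]^i$ with $0\le i\le M$. Consider the fine experts whose indices begin with this prefix. Let $\tau$ be the round of their $i$-th flip, with $\tau=0$ if $i=0$, and $\tau=t$ if this flip does not occur by round $t$. These experts share the outputs $z_1,\dots,z_\tau$, and the set of their output sequences on $[t]$ is*

$$
\{(h(x_1),\dots,h(x_t)):h\in\mathcal H,\ h(x_l)=z_l\text{ for all }l\le\tau\}.
$$

**Coarse experts.** For $I\subseteq[T]$, the expert $g_I$ keeps a list $S$, initially empty. If $t\notin I$, it outputs $\mathcal A(S,x_t)$ and leaves $S$ unchanged. If $t\in I$, it outputs $z=1-\mathcal A(S,x_t)$ and appends $(x_t,z)$ to $S$. We write $g(t)$ for the output of an expert $g$ in round $t$.

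Let $\pi$ be the distribution of $g_I$ when each round belongs to $I$ independently with probability $M/(2T)$. Such an expert approximates any given hypothesis with a probability that does not decay with $T$. We prove this in Appendix B.

**Lemma 4.2 (Random cover).** *For all $x_1,\dots,x_t$ with $t\le T$, all $h\in\mathcal H$, and all $\varepsilon\in(0,1]$,*

$$
\Pr_{g\sim\pi}\Big[\sum_{l=1}^t\mathbf 1\{g(l)\ne h(x_l)\}\le\varepsilon T\Big]\ge(\varepsilon/22)^M.
$$

### 4.2 Building the tree and its guide

We use a tree of depth $D=J+M$. Each level $j\le J$ selects a coarse expert $g_j$, with prior $\pi$. Each level $J+i$ selects $s_i\in[N]$, with the uniform prior. A leaf is thus a tuple $w=(g_1,\dots,g_J,s)$, and its prediction in round $t$ is $e_s(t)$.

We penalize a prediction for disagreeing with the coarse experts on its path. Fix $\kappa_1,\dots,\kappa_J>0$ with $\sum_j\kappa_j\le1$, and define

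$$
f_{t,j}(z)=\mathbf 1\{z\ne y_t\}+\sum_{i=1}^j\kappa_i\mathbf 1\{z\ne g_i(t)\}\in[0,2]
\qquad(0\le j\le J).
$$

The loss of the leaf after $t$ rounds is $L_t(w)=\sum_{l\le t}f_{l,J}(e_s(l))$. Let $\Phi_t$ and $p_t$ be given by (1) for the losses $L_t$.

For a node $v=(g_1,\dots,g_j)$ with $j\le J$, set

$$
V_t(v)=\min_{h\in\mathcal H}\sum_{l=1}^tf_{l,j}(h(x_l)).
$$

For a node $v$ of depth at least $J$, let $V_t(v)$ be the minimum of $L_t$ over the leaves below $v$. The two definitions agree at depth $J$ by Lemma 4.1 with $i=0$.

**Algorithm 2: Agnostic-to-realizable reduction.** In round $t$, draw a leaf from $p_{t-1}$ by running Algorithm 1 with guide $V_{t-1}$ and fresh randomness. Output the prediction of this leaf on $x_t$.

**Lemma 4.3 (ERM values form a guide).** *For any $\varepsilon_1,\dots,\varepsilon_J\in(0,1]$ and $t\le T$, the function $V_t$ is a guide with gaps given by $B_D=0$ and*

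$$
B_{j-1}-B_j=
\begin{cases}
M\log(22/\varepsilon_j)/\eta_j+\kappa_j\varepsilon_jT,& j\le J,\\
(\log N)/\eta_j,& j>J.
\end{cases}
$$

*Opening a node takes $O((J+1)T)$ calls.*

*Proof.* The first two conditions of Definition 3.1 follow from the definitions and the non-negativity of the penalties. We prove the third by induction from the leaves. Let $v$ have depth $j-1$.

If $j>J$, some child $c$ has $V_t(c)=V_t(v)$. Keeping only this child in (1) gives $\Phi_t(v)\le V_t(v)+B_j+(\log N)/\eta_j$.

If $j\le J$, let $h$ attain $V_t(v)$. By Lemma 4.2, the children whose expert $g_j$ disagrees with $h$ at most $\varepsilon_jT$ times have prior mass at least $(\varepsilon_j/22)^M$. Each of them satisfies

$$
\Phi_t(c)\le V_t(c)+B_j\le V_t(v)+\kappa_j\varepsilon_jT+B_j.
$$

Keeping only these children in (1) gives the stated gap.

To open a node, we first run the coarse experts on its path, using $O(JT)$ calls. At depth at most $J$, the value $V_t(v)$ is one weighted ERM query. At greater depth, Lemma 4.1 shows that it is the depth-$J$ query restricted to the hypotheses that agree with a realizable prefix $z_1,\dots,z_\tau$. We enforce this restriction by adding the prefix with weight $2T+1$ per example.

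It remains to find these prefixes. For a node with fine indices $(s_1,\dots,s_i)$, we run the expert $(s_1,\dots,s_i,N,\dots,N)$, using $O(T)$ calls. The prefix of the node is an initial part of this run. The prefix of a child is obtained by stopping the run at the appropriate free round and reversing that label, or is the whole run if that round does not occur. Each of the $N$ children therefore needs one further call. ∎

### 4.3 Bounding the loss by the potential

The penalties compensate for the large rates deep in the tree. As a result, only the smallest rate $\eta_1$ appears in the following bound.

**Lemma 4.4 (One-round bound).** *Let $J\ge1$ and $\beta_j=\kappa_j/4$. Suppose that $\beta_j=\eta_{j+1}$ for $j<J$ and that $\beta_J\ge\eta_D$. Let $z$ be the round-$t$ prediction of a leaf drawn from $p_{t-1}$. For every fixed data sequence,*

$$
\Pr[z\ne y_t]\le\Phi_t(\mathrm{root})-\Phi_{t-1}(\mathrm{root})+\eta_1/8.
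$$

*Proof.* Write $\Delta=\Phi_t-\Phi_{t-1}$ and $f_j=f_{t,j}$. Let $\mathbb E_v$ denote expectation under $p_{t-1}$ conditioned on passing through $v$. For $v$ of depth $j-1$, (1) gives $e^{-\eta_j\Delta(v)}=\mathbb E_ve^{-\eta_j\Delta(c)}$, where $c$ is the next node on the path. Jensen's inequality then yields

$$
e^{-\beta\Delta(v)}\le\mathbb E_v\,e^{-\beta\Delta(c)}\qquad\text{for all }\beta\ge\eta_j.
\tag{3}
$$

We prove the following for every node $v$ of depth $j$, in the order $j=J,\dots,1$:

$$
\text{(a)}\quad e^{-\beta_j\Delta(v)}\le\mathbb E_v\,e^{-\beta_jf_j(z)},
\qquad\qquad
\text{(b)}\quad\Delta(v)\ge\mathbb E_v\,f_{j-1}(z).
$$

At a leaf, $\Delta=f_J(z)$. Applying (3) with $\beta=\beta_J$ through the last $M$ levels proves (a) for $j=J$.

To deduce (b) from (a), put $g=g_j(t)$, which is determined by $v$, and $u=f_{j-1}(z)-f_{j-1}(g)$. Since $u^2\le4\cdot\mathbf 1\{z\ne g\}$, we have

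$$
f_j(z)\ge f_{j-1}(g)+u+\beta_ju^2.
$$

Also, $|\beta_ju|\le1/2$ because $\kappa_j\le1$. The inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ gives

$$
\mathbb E_v\,e^{-\beta_jf_j(z)}
\le e^{-\beta_jf_{j-1}(g)}\,(1-\beta_j\mathbb E_vu)
\le e^{-\beta_j\mathbb E_vf_{j-1}(z)}.
$$

Together with (a), this proves (b).

Next, (b) at depth $j+1$ implies (a) at depth $j$, since (3) and Jensen's inequality give

$$
e^{-\beta_j\Delta(v)}\le\mathbb E_v\,e^{-\beta_j\mathbb E_cf_j(z)}\le\mathbb E_v\,e^{-\beta_jf_j(z)}.
$$

The same calculation at the root yields $e^{-\eta_1\Delta(\mathrm{root})}\le\mathbb E\,e^{-\eta_1f_0(z)}$. Since $f_0(z)=\mathbf 1\{z\ne y_t\}$, Hoeffding's lemma completes the proof. ∎

### 4.4 Regret bound and oracle complexity

**Theorem 4.5 (Agnostic-to-realizable reduction).** *Under Assumption 2.2, Algorithm 2 with parameters depending only on $M$ and $T$ achieves*

$$
\mathcal R_T=O\big(\sqrt{MT}+M\log^2T\big)
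$$

*against every adaptive adversary. In each round, it makes $T(\log T)^{O(M^3)}$ calls in expectation, all on points already revealed. The hidden constants are absolute.*

*Proof.* We choose the parameters, bound the gaps, and then derive the two claims.

**Parameters.** Let $\eta_0$ and $\lambda$ be the powers of two satisfying

$$
\tfrac1{256}\sqrt{M/T}<\eta_0\le\tfrac1{128}\sqrt{M/T},
\qquad
\log N\le\lambda<2\log N.
$$

Note that $\lambda\ge4$. Put $\rho_j=2^{2^j}$, so that $\rho_1=4$ and $\rho_{j+1}=\rho_j^2$. Let $J^*$ be the smallest $j\ge1$ with $\rho_j\ge\lambda^M$; then $\rho_{J^*}\le\lambda^{2M}$. Let $J$ be the largest $j\in[J^*]$ with $8\rho_j^2\eta_0\le1$. It exists because $128\eta_0\le1$. For $j\in[J]$ and $i\in[M]$, set

$$
\eta_j=\rho_j\eta_0,\qquad
\kappa_j=4\rho_j^2\eta_0,\qquad
\varepsilon_j=\rho_j^{-3},\qquad
\eta_{J+i}=\begin{cases}\lambda^i\eta_J,&J=J^*,\\ \rho_J\eta_J,&J<J^*.\end{cases}
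$$

The second case occurs only for short horizons. In both cases, the rates are non-decreasing, $\sum_j\kappa_j\le8\rho_J^2\eta_0\le1$, and $\eta_D\le\rho_J^2\eta_0=\kappa_J/4$. We also have $\kappa_j/4=\eta_{j+1}$ for $j<J$, so Lemma 4.4 applies. All query weights are integer multiples of $\eta_0$.

**Gaps in the coarse levels.** We have $4\eta_0T\le M/\eta_0$ and $1+\log22\le3\log\rho_j$. Hence, Lemma 4.3 gives

$$
B_{j-1}-B_j\le\frac{6M}{\eta_0}\cdot\frac{\log\rho_j}{\rho_j}\qquad(j\le J).
$$

The right-hand side at least halves when $j$ increases by one. Therefore,

$$
B_{j-1}\le B_J+\frac{12M\log\rho_j}{\eta_j}\qquad(j\le J).
\tag{4}
$$

In particular, $B_0\le B_J+5M/\eta_0$.

**Gaps in the fine levels.** If $J=J^*$, then $\eta_jB_j\le\sum_{i\ge1}\lambda^{-i}\log N\le2$ for all $j\ge J$. In particular, $B_J\le M/\eta_0$.

If $J<J^*$, the maximality of $J$ gives $8\rho_{J+1}^2\eta_0>1$. Thus,

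$$
B_J=\frac{M\log N}{\rho_{J+1}\eta_0}\le M\log N\sqrt{8/\eta_0}\le\frac M{\eta_0}+2M\log^2N.
$$

In this case, we also have $1/\eta_0<8\rho_{J^*}^2\le8\lambda^{4M}$. It follows that $T\le M\lambda^{8M}$, and hence $\log N=O(M\log\lambda)$. For $j\ge J$, we obtain $\eta_jB_j\le M\log N=O(M^2\log\lambda)$.

In both cases, we have shown that

$$
B_0\le\frac{6M}{\eta_0}+2M\log^2N,
\qquad
\eta_jB_j=O(M^2\log\lambda)\quad(j\ge J).
\tag{5}
$$

**Regret.** We have $\Phi_0=0$ and $\Phi_T(\mathrm{root})\le V_T(\mathrm{root})+B_0=\mathrm{OPT}_T+B_0$. Summing Lemma 4.4 gives, for every data sequence,

$$
\sum_{t=1}^T\Pr_{w\sim p_{t-1}}[e_s(t)\ne y_t]-\mathrm{OPT}_T
\le B_0+\frac{\eta_1T}8
=O\big(\sqrt{MT}+M\log^2T\big).
$$

The sampler is exact and uses fresh randomness. Thus, the $t$-th summand is the conditional probability of a mistake given the earlier rounds and $(x_t,y_t)$, even for an adaptive adversary. Taking expectations proves the regret bound.

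**Calls.** We have $\sum_{j\le J}\eta_j\le2\eta_J$ and $\sum_{j\le J}\log\rho_j\le2\log\rho_J\le4M\log\lambda$. Substituting (4) and (5) into (2) yields

$$
\log\Gamma\le2\eta_JB_J+48M^2\log\lambda+\sum_{j>J}\eta_jB_j=O(M^3\log\lambda).
$$

Since $D=J+M=O(M\log\lambda)$, Proposition 3.2 and Lemma 4.3 bound the expected number of calls made by the sampler by $T\lambda^{O(M^3)}$. Running the sampled expert through round $t$ takes another $O(T)$ calls. ∎

The leading term cannot be improved, because a class of Littlestone dimension $M$ satisfies Assumption 2.2 and forces regret $\Omega(\sqrt{MT})$ (Ben-David et al., 2009).

## 5 Application to Littlestone classes

We now obtain the base learner from the oracle itself, using the following result.

**Proposition 5.1 (Kozachinskiy & Steifer, 2024).** *There is a deterministic learner that makes $O(256^d)$ mistakes on every sequence realizable by a class of Littlestone dimension $d$. It accesses the class only by requesting hypotheses consistent with the examples seen so far and evaluating them at the presented points. The bound holds whichever consistent hypotheses are returned.*

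**Theorem 5.2 (Oracle-efficient agnostic learning).** *There is a learner that, given $d\ge1$, $T\ge8$, and an ERM value oracle for an unknown class of Littlestone dimension at most $d$, achieves*

$$
\mathcal R_T=O\big(16^d\sqrt T+256^d\log^2T\big)\le2^{O(d)}\sqrt T
$$

*against every adaptive adversary. It makes $T^2(\log T)^{2^{O(d)}}$ oracle calls in expectation.*

*Proof.* We implement Assumption 2.2 with the value oracle. The learner $\mathcal A$ keeps the list $S'$ of examples on which it has erred. To predict on $x$, it replays the learner of Proposition 5.1 on $S'$ followed by $x$. It answers a request made after $i$ examples with the lexicographically first realizable labeling of these $|S'|+1$ points that begins with the first $i$ labels of $S'$. This labeling can be found greedily with at most $|S'|+1$ realizability tests.

Appending a point extends each such labeling without changing its earlier entries. Hence, the replays are compatible with a single valid run on $S'$, in which every example is a mistake. On realizable histories, we therefore have $|S'|\le M$ for some $M=O(256^d)$.

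Our experts only extend their histories, so $S'$ can be maintained along each run. A prediction of $\mathcal A$ then costs $O(M^2)$ oracle calls, and Theorem 4.5 gives the result. ∎

The exponential factor in the regret is necessary regardless of the number of calls, as shown by Attias et al. (2025). For completeness, Appendix C proves the version that matches our access model.

**Proposition 5.3 (Optimality of the regret).** *Let $d\ge1$ and $T\ge2^d-1$. Consider any learner that accesses the class only through an ERM value oracle on revealed points. There are a class of Littlestone dimension at most $d$ and a fixed sequence on which its regret is at least $\frac14\sqrt{(2^d-1)T}$.*

## 6 Lower bound for consistency oracles

A *consistency oracle* takes a labeled sample and either returns a hypothesis that agrees with it or reports that none exists. This suffices for realizable learning. It also suffices for the reduction of Attias et al. (2026), who complement their result with a regret lower bound of $\Omega(T/Q)$ for $Q=o(\sqrt T)$ calls. We show that the exponent of the call count must grow linearly with the dimension.

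**Theorem 6.1 (Consistency is insufficient).** *Let $d,Q\ge1$. Suppose that a learner accesses the class only through a consistency oracle, and makes at most $Q$ calls in expectation for every class of Littlestone dimension at most $d$, every valid oracle, and every sequence of length $T$. Then, for some such class, oracle, and fixed sequence,*

$$
\mathcal R_T\ge\frac{T}{4(4Q)^{1/d}}-\frac d8.
$$

*In particular, regret $O_d(\sqrt T)$ requires $Q=\Omega_d(T^{d/2})$.*

*Proof.* Let $x_t=t$ and $\delta=(4Q)^{-1/d}$. Draw fair labels $y_t$ and bits $\xi_t\sim\mathrm{Bernoulli}(\delta)$, all independently, and set $h^*(t)=y_t\xi_t$. Let $\mathcal H_0$ consist of the indicators of subsets of $[T]$ with fewer than $d$ elements, and put $\mathcal H=\mathcal H_0\cup\{h^*\}$.

Both classes have Littlestone dimension at most $d$. Indeed, one can predict $1$ only on known positive points, and switch to $h^*$ once $d$ of them are known.

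Fix an oracle for $\mathcal H_0$. The oracle for $\mathcal H$ gives the same answer whenever that answer is a hypothesis. Otherwise, it returns $h^*$ if $h^*$ is consistent and reports failure if it is not. Run the learner with both oracles, using the same labels and internal randomness. Denote its predictions by $\hat y_t^0$ for $\mathcal H_0$ and $\hat y_t$ for $\mathcal H$.

For each query in the $\mathcal H_0$ run that has at least $d$ distinct positive points, *mark* the first $d$ of them. The two runs can first diverge only at such a query, and only if $\xi=1$ on all its marked points. Let $Q_t$ be the expected number of queries that mark $t$, so that $\sum_tQ_t\le dQ$.

Up to its $t$-th prediction, the $\mathcal H_0$ run is independent of $(y_t,\xi)$. Also, $\Pr[\xi_t=1\mid h^*(t)=0]\le\delta$. A union bound therefore gives

$$
\Pr[\hat y_t\ne\hat y_t^0\mid h^*(t)=0]\le Q\delta^d,
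\qquad
\Pr[\hat y_t\ne\hat y_t^0\mid h^*(t)=1]\le Q\delta^d+Q_t\delta^{d-1}.
$$

The event $h^*(t)=1$ has probability $\delta/2$ and implies $y_t=1$. Given $h^*(t)=0$, the label $y_t$ is independent of $\hat y_t$ and equals $0$ with probability $1/(2-\delta)$. Consequently,

$$
\begin{aligned}
\mathbb E\big[\mathbf 1\{\hat y_t\ne y_t\}-\mathbf 1\{h^*(t)\ne y_t\}\big]
&=\frac\delta2\Big(\Pr[\hat y_t=0\mid h^*(t)=1]+\Pr[\hat y_t=1\mid h^*(t)=0]\Big)\\
&\ge\frac\delta2\big(1-2Q\delta^d-Q_t\delta^{d-1}\big),
\end{aligned}
$$

where the inequality uses the independence of $\hat y^0_t$ and $h^*(t)$. Since $Q\delta^d=1/4$, summing over $t$ gives an expected regret of at least $\delta T/4-d/8$. Some realization of $(y,\xi)$ attains this bound. ∎

## 7 Conclusion and limitations

We have shown that an ERM value oracle suffices to learn every Littlestone class with regret $2^{O(d)}\sqrt T$, using a number of calls whose exponent in $T$ is independent of the class. With a consistency oracle, the exponent must be at least $d/2$. The ability to optimize therefore matters in agnostic online learning, although consistency is enough in the realizable case.

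Our result has three limitations. First, the guarantee is of fixed-parameter type: the logarithmic factor in Theorem 5.2 has an exponent that is exponential in $d$. The call count thus improves on enumeration only when $T$ is very large relative to $d$. We do not know whether $2^{O(d)}T^{O(1)}$ calls suffice. Second, we resample from scratch in each round, and reusing samples might lower the nearly quadratic total. Third, our learner is improper, because it sees $x_t$ before committing to a hypothesis. Whether a proper learner can achieve the same guarantees remains open.

## Appendix A: Proof of Lemma 4.1

The indices $s_{i+1},\dots,s_M$ affect an expert only after its $i$-th flip. Hence, $\tau$ and $z_1,\dots,z_\tau$ are common to all experts with the given prefix. Every fine expert keeps its history realizable, which proves one inclusion. If $\tau=t$, both sets consist of the same single sequence.

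Suppose that $\tau<t$, and let $h\in\mathcal H$ agree with $z_1,\dots,z_\tau$. Run $\mathcal A$ on $x_1,\dots,x_t$ labeled by $h$. It errs at the $i$ flips, all of which occur by round $\tau$. By Assumption 2.2, it errs in at most $M-i$ free rounds after $\tau$.

Choose $s_{i+1},s_{i+2},\dots$ to be the successive gaps leading to these erroneous rounds, measured in free rounds and starting from $\tau$. Each gap lies in $[T]$. Set all remaining indices to $N$, so that no further flip occurs.

By induction on the round, the resulting expert agrees with $h$. In a round that is not free, the only realizable label is that of $h$. In a free round, the expert flips exactly when $\mathcal A$ disagrees with $h$. This proves the other inclusion. ∎

## Appendix B: Proof of Lemma 4.2

Put $\alpha=M/(2T)\le1/2$ and $\sigma=\min\{1,2M/(\varepsilon T)\}$. We define an auxiliary distribution $\nu$ on sets $I$ by running a coarse expert and choosing $I$ along the way. A round $l\le t$ is *wrong* if the current list $S$ satisfies $\mathcal A(S,x_l)\ne h(x_l)$. Each wrong round is placed in $I$ with probability $\sigma$, and no other round is placed in $I$.

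Under $\nu$, the list $S$ is labeled by $h$, and $\mathcal A$ errs on each of its entries given the preceding ones. Thus, $|I|\le M$. If $W$ is the number of wrong rounds, then $\sigma\,\mathbb E_\nu W=\mathbb E_\nu|I|\le M$.

Let $G$ be the event that $g_I$ disagrees with $h$ in at most $\varepsilon T$ of the first $t$ rounds. Disagreements occur only in wrong rounds outside $I$. If $\sigma=1$, there are none. Otherwise, $\mathbb E_\nu W\le\varepsilon T/2$, and Markov's inequality applies. In both cases, $\nu(G)\ge1/2$.

For every $I$ in the support of $\nu$, we have

$$
\nu(I)\le\sigma^{|I|},
\qquad
\pi(I)\ge\alpha^{|I|}(1-\alpha)^T\ge\alpha^{|I|}e^{-M}.
$$

Since $\alpha/\sigma\ge\varepsilon/4$ and $|I|\le M$, it follows that $\pi(I)\ge(\varepsilon/(4e))^M\nu(I)$. Summing over $G$ gives

$$
\pi(G)\ge\frac12\Big(\frac{\varepsilon}{4e}\Big)^M\ge\Big(\frac\varepsilon{22}\Big)^M.\qquad∎
$$

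## Appendix C: Proof of Proposition 5.3

Let $R=2^d-1$. Divide the rounds into $R$ consecutive blocks, each of length at least $m=\lfloor T/R\rfloor\ge T/(2R)$. In block $i$, present the point $i$ with independent fair labels. Let $b_i$ be the majority label of this block, with ties broken toward $0$. For $i\in[R+1]$, define $h_i$ on $[R]$ by

$$
h_i(j)=\begin{cases}b_j,&j<i,\\1-b_j,&j=i,\\0,&j>i.\end{cases}
$$

The class $\{h_1,\dots,h_{R+1}\}$ has $2^d$ elements, so its Littlestone dimension is at most $d$.

During block $i$, the revealed points are $1,\dots,i$. On these points, the hypotheses $h_1,\dots,h_{i-1}$ are determined by $b_1,\dots,b_{i-1}$. The remaining hypotheses give exactly the two labelings $(b_1,\dots,b_{i-1},0)$ and $(b_1,\dots,b_{i-1},1)$. Thus, the oracle answers depend on the class only through earlier blocks, and the learner makes $T/2$ mistakes in expectation.

A sum of $n$ independent random signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Hence, $h_{R+1}$ makes at most $T/2-R\sqrt{m/8}$ mistakes in expectation. The expected regret is therefore at least $R\sqrt{m/8}\ge\sqrt{RT}/4$, and some realization of the labels attains this bound. ∎
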